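\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\prob}{{\bf P}}
\newcommand{\e}{{\bf E}}
\newcommand{\Q}{{\bf Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\jb}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Online optimization over the stationary distribution of stochastic differential equations without uniform dissipativity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The online forward propagation algorithm of Wang and Sirignano calibrates the stationary distribution of a stochastic differential equation (SDE) by running the SDE, its parameter derivative and a gradient descent side by side. It is known to converge for uniformly dissipative SDEs, a class which contains no multi-well model. We replace uniform dissipativity by the negativity of a moment Lyapunov exponent of some order $p>1$, computed with the parameter held fixed. For learning rates in $L^p$, the algorithm then converges with a probability that tends to one as the learning rate is scaled down. It converges almost surely under either of two structural conditions, and also when a simple restart rule is added. The hypothesis on the exponent holds for confining elliptic SDEs which are scalar or cooperative, whatever the number of wells and the noise level. The link between the exponent and the learning rate is sharp. In particular, for each $\gamma\in(1/2,1)$ there is a double-well model on which the algorithm almost surely converges with learning rate $(1+t)^{-1}$ and almost surely fails with learning rate $(1+t)^{-\gamma}$.
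\end{abstract}

\section{Introduction}

Let $X^{\theta,x}_t\in\R^d$ be the solution of the stochastic differential equation (SDE)
\begin{equation}\label{sde}
dX_t^{\theta,x}=\mu(X_t^{\theta,x},\theta)\,dt+\sigma(X_t^{\theta,x},\theta)\,dW_t,\qquad X_0^{\theta,x}=x,
\end{equation}
where $\theta\in\R^\ell$ is a parameter, $W$ is a $d$-dimensional Brownian motion, and $\sigma$ is a matrix with columns $\sigma_1,\dots,\sigma_d$. Write $\pi_\theta$ for the stationary distribution. Given a function $f$ and a target value $\beta$, the problem is to minimize
\begin{equation}\label{objective}
J(\theta)=\Big(\int f\,d\pi_\theta-\beta\Big)^2 .
\end{equation}

\subsection{Existing methods and their convergence theory}

One can compute $\nabla J$ from the stationary Fokker--Planck equation when $d$ is small, or from a fresh long simulation at each value of $\theta$. Wang and Sirignano \cite{WS1} introduced an online algorithm which needs a single run. Their main theorem \cite[Theorem 2.2]{WS1} states that $\nabla J(\theta_t)\to0$ almost surely when \eqref{sde} is an Ornstein--Uhlenbeck process. In \cite[Theorem 2.2]{WS2} they extended it to globally Lipschitz coefficients which are uniformly dissipative:
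\begin{equation}\label{uniformdiss}
(x-x')\cdot\big(\mu(x,\theta)-\mu(x',\theta)\big)+\tfrac72|\sigma(x,\theta)-\sigma(x',\theta)|^2\le-c|x-x'|^2 .
\end{equation}
To our knowledge, this is the most general convergence theorem for the algorithm. For a gradient drift with constant noise, \eqref{uniformdiss} says that the potential is strongly convex. Models with several stable states are therefore excluded.

\subsection{The Online Optimization Algorithm}

Let $\bar W$ be a Brownian motion independent of $W$. The algorithm simulates $Z_t=(X_t,\bar X_t,Y_t)$, where
\begin{equation}\label{state}
\begin{aligned}
dX_t&=\mu(X_t,\theta_t)\,dt+\sigma(X_t,\theta_t)\,dW_t,\\
d\bar X_t&=\mu(\bar X_t,\theta_t)\,dt+\sigma(\bar X_t,\theta_t)\,d\bar W_t,\\
dY_t&=(\nabla_x\mu\,Y_t+\nabla_\theta\mu)\,dt+\textstyle\sum_j(\nabla_x\sigma_j\,Y_t+\nabla_\theta\sigma_j)\,dW^j_t,
\end{aligned}
\end{equation}
and the Jacobian matrices are evaluated at $(X_t,\theta_t)$. The parameter follows
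\begin{equation}\label{update}
\frac{d\theta_t}{dt}=-\alpha_tG(Z_t),\qquad G(x,\bar x,y)=2\big(f(\bar x)-\beta\big)\big(\nabla f(x)\,y\big)^\top ,
\end{equation}
with learning rate $\alpha_t$. The process $Y_t\in\R^{d\times\ell}$, denoted $\tilde X_t$ in \cite{WS1}, tracks the derivative of $X_t$ in the parameter. We regard $\nabla f$ as a row and $\nabla J$ as a column. We call \eqref{state} \emph{frozen} when $\theta_t$ is replaced by a constant.

\subsection{Contributions of this Paper}

We show that convergence is governed by the moment Lyapunov exponent $\Lambda(p)$, which is the growth rate of $\e|\nabla_xX^{\theta,x}_t|^p$.

Theorem \ref{main} assumes that $\Lambda(p)<0$ and $\int\alpha_t^p\,dt<\infty$ for some $p\in(1,2]$. It contains the theorems of \cite{WS1,WS2}, and it allows non-convex potentials and polynomially growing drifts. Theorem \ref{coop} shows that a suitable $p>1$ always exists for confining elliptic SDEs which are scalar or cooperative. As an application, the unmodified algorithm converges almost surely for a system of interacting double wells of any size and at any noise level (Section \ref{riskexample}). Theorem \ref{sharp} is a converse. It implies that the usual condition $\int\alpha_t^2\,dt<\infty$ is no longer sufficient once \eqref{uniformdiss} is dropped.

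Two difficulties are absent under \eqref{uniformdiss}. First, $Y_t$ may have bounded moments only of orders slightly above one. The fluctuation analysis can then use neither variances nor second derivatives of the flow. Second, $\Lambda(p)$ describes the frozen system, whereas a large value of $Y_t$ makes $\theta_t$ move quickly, which can in turn make $Y_t$ larger. This feedback can destroy convergence (Section \ref{runaway}). For that reason, the almost sure statements need either a structural condition or restarts.

\subsection{Literature Review}

The algorithm, and the use of a Poisson equation for the degenerate process $Z_t$, are due to \cite{WS1,WS2}, which build on \cite{SS}. The Poisson equation method in discrete time is developed in \cite{BMP}. Related online methods include parameter estimation for interacting particles \cite{SKP} and real-time recurrent learning \cite{MO,LSS}. The local convergence theorem of \cite{MO} also starts from a stability assumption at a fixed parameter.

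For a fixed parameter, Assaraf, Jourdain, Leli\`evre and Roux \cite{AJLR} studied the integrability of $Y_t$ for non-convex potentials and justified the estimator $\nabla f(X_t)Y_t$. Monmarch\'e \cite{Mon} showed, for additive noise, that $\Lambda(p)<0$ characterizes $L^p$ contraction of the synchronous coupling. He also observed that $\Lambda(1)<0$ in dimension one follows from Eberle's contraction theorem \cite{Eb}. Theorem \ref{coop} extends that observation, using the couplings of \cite{LR,PW,Eb}. The parameter is not updated in \cite{AJLR,Mon}, so the feedback described above does not arise there.

For stochastic approximation with martingale difference noise having $p$ moments, the step size condition $\sum\alpha_n^p<\infty$ and its sharpness are treated in \cite{NNNM}. Here the noise is Markovian, and its moments depend on the motion of the iterates and have to be established. Theorem \ref{main}(i) is similar in spirit to the lock-in estimates of \cite{Bor}, and the restart rule adapts the reinitialization idea of \cite{AMP}. The mechanism behind Theorem \ref{sharp} is the one by which random linear recursions acquire power tails \cite{Kes}.

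\subsection{Organization of Paper}

Section \ref{results} states the assumptions and results. Section \ref{mainproof} proves the convergence theorem, and Section \ref{otherproofs} proves the other two theorems. Section \ref{examples} determines the behavior of the algorithm on three examples. The estimates for the frozen system are proved in the appendices.

\section{Main Result}\label{results}

We write $|\cdot|$ for the Euclidean norm of a vector or matrix and $\jb{a}=(1+|a|^2)^{1/2}$. The positive constants $C,c$ may change from line to line. Let $\Phi_t=\Phi_t^{\theta,x}$ be the Jacobian of the flow \eqref{sde}, that is,
\begin{equation}\label{jacobian}
d\Phi_t=\nabla_x\mu\,\Phi_t\,dt+\textstyle\sum_j\nabla_x\sigma_j\,\Phi_t\,dW_t^j,\qquad\Phi_0=I_d .
\end{equation}
Define
\[
\Lambda(p)=\lim_{t\to\infty}\frac1t\log\sup_{x,\theta}\e|\Phi_t^{\theta,x}|^p,\qquad
\Lambda_\theta(p)=\lim_{t\to\infty}\frac1t\log\sup_{x}\e|\Phi_t^{\theta,x}|^p .
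\]
The suprema are submultiplicative in $t$ by the Markov property. Hence each limit exists, and it is negative if and only if the corresponding supremum is less than one for some $t$.

\begin{assumption}\label{ass}
There are $m\ge0$ and $p\in(1,2]$ such that the following hold, with constants independent of $x,x',\theta,\theta'$.
\begin{itemize}
\item[(1)] The functions $\mu,\sigma,f$ are $C^1$. The functions $\mu(0,\theta)$, $\sigma(0,\theta)$ and $\nabla_x\sigma$ are bounded, and $u\cdot\nabla_x\mu\,u\le C|u|^2$ for all $u\in\R^d$. Each first-order partial derivative $\varphi$ of $\mu$, $\sigma$ or $f$ satisfies
\[
|\varphi(x,\theta)|\le C\jb x^m,\qquad|\varphi(x,\theta)-\varphi(x',\theta')|\le C(\jb x^m+\jb{x'}^m)(|x-x'|+|\theta-\theta'|).
\]
\item[(2)] For every $r\ge2$ we have $2x\cdot\mu+(r-1)|\sigma|^2\le C_r-c_r|x|^2$ with $c_r>0$. If $m=0$, this is required only for $r\le8$.
\item[(3)] $\Lambda(p)<0$.
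\item[(4)] The learning rate is nonnegative and absolutely continuous, with $\int_0^\infty\alpha_t\,dt=\infty$, $\int_0^\infty\alpha_t^p\,dt<\infty$ and $\int_0^\infty|\alpha_t'|\,dt<\infty$.
\end{itemize}
\end{assumption}

Under this assumption $\pi_\theta$ exists and is unique, and $J$ is $C^1$ (Proposition \ref{ergodic}). Put
\[
\hat\alpha_t=\int_t^\infty|\alpha_s'|\,ds,\qquad\varepsilon_t=\hat\alpha_t^p+\int_t^\infty\alpha_s^p\,ds .
\]
Both tend to zero, and $\alpha_t\le\hat\alpha_t$, with equality for nonincreasing learning rates. The event of convergence is
\[
\cC=\{J(\theta_t)\text{ converges and }\nabla J(\theta_t)\to0\text{ as }t\to\infty\}.
\]
We also consider two structural conditions. Here $\mathcal L^\theta$ is the generator of \eqref{sde}.

\begin{itemize}
\item[(D)] \emph{Dissipativity on average.} There is a bounded $\psi\in C^2(\R^d)$, with $\nabla\psi\,\sigma$ bounded, such that for all $x,\theta$ and all unit vectors $u$,
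\[
u\cdot\nabla_x\mu\,u+\tfrac12\textstyle\sum_j|\nabla_x\sigma_j\,u|^2+\mathcal L^\theta\psi\le-c .
\]
\item[(S)] \emph{Saturating parameters.} The matrix $\sigma$ is constant and invertible, $\alpha_t=\alpha_0(1+t)^{-\gamma}$, the function $f$ takes the value $\beta$, the vectors $\nabla f(x)$, $x\in\R^d$, span $\R^d$, and
\begin{equation}\label{saturation}
|\mu(x,\theta)-\mu(x,\theta')|+|\nabla_x\mu(x,\theta)-\nabla_x\mu(x,\theta')|\le C\jb x^m\,|\theta-\theta'|/\jb\theta .
\end{equation}
\end{itemize}
The bound \eqref{saturation} arises when the parameter enters through $\theta/\jb\theta$, because $|\theta/\jb\theta-\theta'/\jb{\theta'}|\le2|\theta-\theta'|/\jb\theta$. Condition (S) involves no convexity and no smallness.

\begin{theorem}\label{main}
Let Assumption \ref{ass} hold, and start the algorithm \eqref{state}--\eqref{update} from any deterministic point.
\begin{itemize}
\item[(i)] There is a locally bounded function $K$, which does not depend on the learning rate, such that
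\[
\prob(\cC)\ge1-K(X_0,\bar X_0)\big(\hat\alpha_0^p|Y_0|^p+\varepsilon_0\big).
\]
Moreover, $\cC$ occurs almost surely on the event that $\hat\alpha_nY_n\to0$ along the integers.
\item[(ii)] If (D) or (S) holds, then $\prob(\cC)=1$.
\item[(iii)] Let $R_n>0$ satisfy $\hat\alpha_nR_n\to0$ and $\sum_nR_n^{-p}<\infty$. At each integer time $n\ge1$ with $|Y_n|>R_n$, reset $Z_n$ to zero and keep $\theta_n$. Then almost surely there are finitely many restarts and $\cC$ occurs.
\end{itemize}
\end{theorem}

\begin{remark}
The hypotheses of \cite{WS1} and of \cite{WS2} each imply (D) with $\psi=0$, and hence $\Lambda(2)<0$ by It\^o's formula. They also imply the rest of Assumption \ref{ass} with $p=2$. For \cite{WS2}, take $m=0$ and use inequality (2.16) there. Thus both earlier theorems are cases of (ii). Their conditions on third derivatives and on the decay of $\alpha_t^2\sqrt t$ are not needed.
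\end{remark}

The next theorem verifies Assumption \ref{ass} for a large class of models. Its condition (b) is vacuous when $d=1$.

\begin{theorem}\label{coop}
Let Assumption \ref{ass}(1) hold. Suppose that, uniformly in $\theta$,
\begin{itemize}
\item[(a)] $cI_d\le\sigma\sigma^\top\le CI_d$ and $(x-x')\cdot(\mu(x,\theta)-\mu(x',\theta))\le C-c|x-x'|^2$;
\item[(b)] $\partial\mu_i/\partial x_k\ge0$ and $\partial\sigma_{ij}/\partial x_k=0$ whenever $k\ne i$.
\end{itemize}
Then $\Lambda(p)<0$ for some $p\in(1,2]$, and Assumption \ref{ass} holds with $\alpha_t=\alpha_0/(1+t)$ for every $\alpha_0>0$.
\end{theorem}

Let $\alpha_t=\alpha_0(1+t)^{-\gamma}$ with $1/2<\gamma\le1$. By Jensen's inequality and the interpolation argument before \eqref{decay}, parts (3) and (4) of Assumption \ref{ass} hold for some $p$ exactly when $\Lambda(1/\gamma)<0$. One can then take $R_n=n^\gamma/\log(n+1)$ in Theorem \ref{main}(iii). When the exponent has the opposite sign at a point, the algorithm cannot converge to that point, even if it is a global minimizer.

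\begin{theorem}\label{sharp}
Let $d=\ell=1$, let $\sigma>0$ be constant, let $f$ be nonconstant, and let Assumption \ref{ass}(1)--(2) hold. Take $\alpha_t=\alpha_0(1+t)^{-\gamma}$ with $\alpha_0>0$ and $0<\gamma\le1$. Suppose that $\partial_x\mu(x,\theta^*)\le0$ for large $|x|$, and that $\partial_\theta\mu(\cdot,\theta^*)$ is not a constant multiple of $\partial_x\mu(\cdot,\theta^*)$. If $\Lambda_{\theta^*}(1/\gamma)>0$, then there is $\delta>0$ such that, from every initial condition,
\[
\limsup_{t\to\infty}|\theta_t-\theta^*|\ge\delta\qquad\text{almost surely.}
\]
\end{theorem}

\section{Proof of Theorem \ref{main}}\label{mainproof}

The update is the sum of a descent term and a fluctuation:
\[
\frac{d\theta_t}{dt}=-\alpha_t\nabla J(\theta_t)-\alpha_t\big(G(Z_t)-\nabla J(\theta_t)\big).
\]
We divide time into blocks of fixed length. As long as $\theta_t$ moves little within each block, $Y_t$ inherits the moment bounds of the frozen system. Those bounds make it unlikely that $\theta_t$ ever moves much within a block. They also allow us to remove the fluctuation with a Poisson equation.

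The letter $w$ denotes a \emph{weight}, meaning a function $C(\jb x+\jb{\bar x})^{km}$ with $C,k\ge1$ that may change from line to line. Weights are constants when $m=0$. Unless indicated otherwise, a weight is evaluated at the initial point, or summed over the two initial points when two solutions are compared. For $z=(x,\bar x,y)$ and $z'=(x',\bar x',y')$, set
\[
N(z)=\jb{\bar x}(\jb x+|y|),\qquad N(z,z')=(\jb{\bar x}+\jb{\bar x'})(\jb x+\jb{x'}+|y|+|y'|).
\]
Then $|G(z)|\le wN(z)$. We write $\|\cdot\|_r$ for the $L^r(\prob)$ norm and $\|U\|_{r,L}=\|\sup_{t\le L}|U_t|\|_r$.

\begin{lemma}\label{finite}
Assume parts (1) and (2) of Assumption \ref{ass}. Let $(Z,\Phi)$ and $(Z',\Phi')$ solve \eqref{state} and \eqref{jacobian} from $z$ and $z'$, with arbitrary continuous adapted parameter processes $\vartheta$ and $\vartheta'$. Let $r\ge1$ and $L>0$. The following bounds are uniform in $\vartheta,\vartheta'$, and those for $X$ have analogues for $\bar X$.
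\begin{itemize}
\item[(a)] $\|X\|_{r,L}\le C\jb x$, $\|\Phi\|_{r,L}\le C$ and $\|Y-\Phi y\|_{r,L}\le w$. Consequently $\|w(X,\bar X)N(Z)\|_{r,L}\le wN(z)$.
\item[(b)] If $y=y'$ and $\rho=|x-x'|+\|\vartheta-\vartheta'\|_{4r,L}$, then
\[
\|X-X'\|_{r,L}+\|\Phi-\Phi'\|_{r,L}\le w\rho,\qquad\|Y-Y'\|_{r,L}\le w\jb y\min(1,\rho).
\]
\item[(c)] For $r$ as in Assumption \ref{ass}(2) and all $t\ge0$, $\e|X_t|^r\le e^{-ct}|x|^r+C$. Consequently $\sup_t\|w(X_t,\bar X_t)\|_r\le w$ for every $r$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose that $dU=(AU+b)\,dt+\sum_j(B_jU+b_j)\,dW^j$, where $u\cdot Au\le C|u|^2$ and $|B_j|\le C$. It\^o's formula and the inequalities of Burkholder--Davis--Gundy and Gronwall give the standard bound
\begin{equation}\label{linear}
\|U\|_{r,L}\le C\Big(|U_0|+\|b\|_{r,L}+\textstyle\sum_j\|b_j\|_{r,L}\Big).
\end{equation}
The process $X$ has this form, with $A=\int_0^1\nabla_x\mu(sX,\vartheta)\,ds$ and $b=\mu(0,\vartheta)$, and similarly for $B_j,b_j$. So do $\Phi$ and $Y-\Phi y$, the latter with forcing terms bounded by $C\jb X^m$. This proves (a).

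The difference $X-X'$ has the same form, with forcing bounded by $C\jb{X'}^m|\vartheta-\vartheta'|$. Hence $\|X-X'\|_{2r,L}\le w\rho$. The forcing for $Y-Y'$ is bounded by
\[
C(\jb X^m+\jb{X'}^m)(|X-X'|+|\vartheta-\vartheta'|)\jb{Y'},
\]
and for $\Phi-\Phi'$ the same holds with $|\Phi'|$ in place of $\jb{Y'}$. H\"older's inequality and (a) now give (b).

For (c), the drift of $|X_t|^r$ is at most $\frac r2|X_t|^{r-2}(C_r-c_r|X_t|^2)\le C-c|X_t|^r$.
\end{proof}

The system \eqref{state}--\eqref{update} has locally Lipschitz coefficients, and (a), applied to a stopped parameter process, rules out explosion. It therefore has a unique global strong solution, which is a time-inhomogeneous Markov process. We will often apply Lemma \ref{finite} conditionally on the past $\cF_s$.

Choose $t$ with $\sup_{x,\theta}\e|\Phi_t^{\theta,x}|^p<1$. By (a), the third moment of $\Phi^{\theta,x}_t$ is bounded uniformly in $x$ and $\theta$. H\"older interpolation then shows that the strict inequality persists for slightly larger exponents. We may thus fix $q\in(p,3]$ such that
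\begin{equation}\label{decay}
\sup_{x,\theta}\|\Phi_t^{\theta,x}\|_q\le Ce^{-ct}\qquad(t\ge0).
\end{equation}
We also fix
\begin{equation}\label{exponents}
\kappa=\frac{q-p}2\in(0,1),\qquad\nu=\frac{p-1}{1+\kappa}<p-1 .
\end{equation}
Let $Z^{\theta,z}$ be the frozen process started at $z$, and put $\bar G_t(z,\theta)=\e G(Z^{\theta,z}_t)$. In the next two statements, $D=|x-x'|+|\bar x-\bar x'|+|\theta-\theta'|$.

\begin{proposition}\label{ergodic}
Under Assumption \ref{ass}, the SDE \eqref{sde} has a unique stationary distribution. The function $J$ is $C^1$, and $\nabla J$ is bounded and globally H\"older continuous with exponent $p-1$. For all $t\ge0$,
\begin{align}
|\bar G_t(z,\theta)-\nabla J(\theta)|&\le wN(z)e^{-ct},\label{Gdecay}\\
|\bar G_t(z,\theta)-\bar G_t(z',\theta')|&\le wN(z,z')D^{p-1}+we^{-ct}\jb{\bar x}|y-y'| .\label{Gholder}
\end{align}
\end{proposition}

\begin{lemma}\label{poisson}
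The function $v(z,\theta)=\int_0^\infty(\bar G_t(z,\theta)-\nabla J(\theta))\,dt$ solves the Poisson equation in the integrated form
\begin{equation}\label{poissoneq}
v(z,\theta)-\e\,v(Z^{\theta,z}_L,\theta)=\int_0^L\bar G_t(z,\theta)\,dt-L\nabla J(\theta)\qquad(L>0).
\end{equation}
It satisfies $|v(z,\theta)|\le wN(z)$ and
\begin{equation}\label{vholder}
|v(z,\theta)-v(z',\theta')|\le wN(z,z')D^\nu+w\jb{\bar x}|y-y'| .
\end{equation}
\end{lemma}

These are proved in Appendices \ref{appergodic} and \ref{apppoisson}. We turn to the moments of the coupled system.

In the frozen system, $\bar X$ and $\Phi$ are independent. By \eqref{decay} and Lemma \ref{finite}(c), we can fix an integer $T\ge1$ for which $\|\jb{\bar X_T}\Phi_T\|_q\le\frac14\jb{\bar x}$ for every frozen parameter and every initial point. By Lemma \ref{finite}(a)--(b), there is then a fixed weight $w_*$ such that, for any parameter process $\vartheta$,
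\begin{equation}\label{contraction}
\sup_{t\le T}|\vartheta_t-\vartheta_0|\le\frac1{w_*(x,\bar x)}\ \text{ a.s.}\quad\Longrightarrow\quad\|\jb{\bar X_T}Y_T\|_q\le\tfrac12\jb{\bar x}|y|+w\jb{\bar x}.
\end{equation}
The $n$th block is $I_n=[nT,(n+1)T]$. We write $\e_n$ for expectation given $\cF_{nT}$, and $w_n$, $w_{*,n}$, $N_n$ for the values of $w$, $w_*$, $N$ at $Z_{nT}$. Set
\[
a_n=\sup_{I_n}\alpha_t,\qquad a_n'=\int_{I_n\cup I_{n+1}}|\alpha_t'|\,dt,\qquad\Delta_n=\sup_{t\in I_n}|\theta_t-\theta_{nT}| .
\]
Then $a_n\le\hat\alpha_0$, $\sum a_n=\infty$ and $\sum a_n'\le2\hat\alpha_0$. Since $a_n\le T^{-1}\int_{I_n}\alpha_t\,dt+a_n'$, we also have $\sum a_n^p\le C\varepsilon_0$. Lemma \ref{finite}(a) gives
\begin{equation}\label{displacement}
(\e_n\Delta_n^r)^{1/r}\le a_nw_nN_n\qquad\text{for every }r\ge1 .
\end{equation}
Define the stopping time
\[
\tau=\inf\{t:\ t\in I_n\text{ and }w_{*,n}|\theta_t-\theta_{nT}|\ge1\text{ for some }n\}.
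\]
Let $Z^\circ$ solve \eqref{state} from $Z_0$ with parameter $\theta_{t\wedge\tau}$. Thus $Z^\circ=Z$ up to time $\tau$.

\begin{lemma}\label{stability}
There is a locally bounded $K=K(X_0,\bar X_0)$, independent of the learning rate, such that
\begin{equation}\label{moments}
\|N(Z^\circ_{nT})\|_q\le K(2^{-n}|Y_0|+1),\qquad\prob(\tau<\infty)\le K(\hat\alpha_0^p|Y_0|^p+\varepsilon_0).
\end{equation}
\end{lemma}

\begin{proof}
The hypothesis of \eqref{contraction} holds for $Z^\circ$ on each block. Indeed, the parameter is constant on $I_n$ if $\tau\le nT$, and otherwise $Z^\circ_{nT}=Z_{nT}$ and the definition of $\tau$ applies. Put $M_n=\jb{\bar X^\circ_{nT}}|Y^\circ_{nT}|$. By \eqref{contraction} and Lemma \ref{finite}(c),
\[
\|M_{n+1}\|_q\le\tfrac12\|M_n\|_q+K .
\]
Also $\|\jb{\bar X^\circ_{nT}}\jb{X^\circ_{nT}}\|_q\le K$, because $2q\le8$. This proves the first bound. Markov's inequality, \eqref{displacement} and H\"older's inequality with $p<q$ then give
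\[
\prob(\tau<\infty)\le\sum_n\prob(\tau>nT,\ w_{*,n}\Delta_n\ge1)\le\sum_na_n^p\,\e\big[1_{\{\tau>nT\}}w_nN_n^p\big]\le K\sum_na_n^p(2^{-np}|Y_0|^p+1).
\]
This is the second bound.
\end{proof}

We next absorb the fluctuation into a corrected parameter,
\[
\hat\theta_n=\theta_{nT}-a_nv_n,\qquad v_n=v(Z_{nT},\theta_{nT}).
\]
The errors will be measured by
\[
b_n=w_nN_n(a_nN_n)^\nu,\qquad e_n=(a_n^p+a_n')\,w_nN_n^{p+\kappa}.
\]
In the next two lemmas the weights may depend on $\hat\alpha_0$.

\begin{lemma}\label{fluctuation}
For suitable weights,
\begin{gather}
\e_n|\hat\theta_{n+1}-\hat\theta_n|^p+\e_n\sup_{t\in I_n}|\theta_t-\hat\theta_n|^p\le e_n,\label{stepsize}\\
\big|\e_n[\hat\theta_{n+1}-\hat\theta_n]+Ta_n\nabla J(\hat\theta_n)\big|\le a_nb_n+e_n .\label{stepmean}
\end{gather}
\end{lemma}

\begin{proof}
We have $|a_{n+1}-a_n|\le a_n'$ and $|v_n|^p+\e_n|v_{n+1}|^p\le w_nN_n^p$. Together with \eqref{displacement}, these give \eqref{stepsize}.

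On $I_n$, let $Z'$ be the frozen process with parameter $\theta_{nT}$, started from $Z_{nT}$ and driven by the same Brownian motions as $Z$. By Lemma \ref{finite}(b) and \eqref{displacement}, every conditional $L^r$ norm of $X-X'$ and of $\bar X-\bar X'$ on $I_n$ is at most $w_na_nN_n$. That of $Y-Y'$ is at most $w_n\jb{Y_{nT}}\min(1,a_nN_n)$. We use the bounds $|G|\le wN$ and
\[
|G(z)-G(z')|\le w\big(|\bar x-\bar x'||y|+\jb{\bar x'}|x-x'||y|+\jb{\bar x'}|y-y'|\big).
\]
They yield $\e_n|G(Z_t)-G(Z_t')|\le w_nN_n\min(1,a_nN_n)\le b_n$ for $t\in I_n$. In the same way, \eqref{vholder} and the Cauchy--Schwarz inequality yield
\[
\e_n\big|v_{n+1}-v(Z'_{(n+1)T},\theta_{nT})\big|\le b_n .
\]
Since $|\alpha_t-a_n|\le a_n'$ on $I_n$, the Poisson equation \eqref{poissoneq} now gives
\begin{align*}
\e_n[\theta_{(n+1)T}-\theta_{nT}]&=-a_n\int_0^T\bar G_t(Z_{nT},\theta_{nT})\,dt+O(a_nb_n+e_n)\\
&=-Ta_n\nabla J(\theta_{nT})-a_nv_n+a_{n+1}\e_nv_{n+1}+O(a_nb_n+e_n).
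\end{align*}
Finally, $\nabla J$ is bounded and $(p-1)$-H\"older, so $|\nabla J(\theta_{nT})-\nabla J(\hat\theta_n)|\le C|a_nv_n|^\nu\le b_n$. This proves \eqref{stepmean}.
\end{proof}

We will use two classical convergence theorems. The Robbins--Siegmund theorem \cite{RS} states that if nonnegative adapted sequences satisfy $\e_nU_{n+1}\le U_n-V_n+e_n$, then almost surely on $\{\sum e_n<\infty\}$ the sequence $U_n$ converges and $\sum V_n<\infty$. Chow's theorem \cite[Theorem 2.17]{HH} states that, for $1\le p\le2$, a martingale with increments $\xi_n$ converges almost surely on $\{\sum\e_n|\xi_{n+1}|^p<\infty\}$.

\begin{lemma}\label{descent}
The event $\cC$ occurs almost surely on $\{\tau=\infty\}$.
\end{lemma}

\begin{proof}
Since $p+\kappa<q$, Lemma \ref{stability} and H\"older's inequality give $\e\sum_n1_{\{\tau>nT\}}e_n<\infty$ for any choice of weight. Thus $\sum e_n<\infty$ almost surely on $\{\tau=\infty\}$.

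Put $g_n=|\nabla J(\hat\theta_n)|$. The H\"older continuity of $\nabla J$ gives $J(\theta')\le J(\theta)+\nabla J(\theta)\cdot(\theta'-\theta)+C|\theta'-\theta|^p$. By Lemma \ref{fluctuation},
\[
\e_nJ(\hat\theta_{n+1})\le J(\hat\theta_n)-a_ng_n^2+a_ng_nb_n+Ce_n .
\]
Either $b_n\le g_n/2$, or else $g_n\le C\min(1,b_n)\le Cb_n^\kappa$. In both cases $g_nb_n\le\frac12g_n^2+Cb_n^{1+\kappa}$. The exponents \eqref{exponents} were chosen so that, after enlarging the weight in $e_n$,
\begin{equation}\label{absorb}
a_nb_n^{1+\kappa}=w_na_n^pN_n^{p+\kappa}\le e_n .
\end{equation}
By the Robbins--Siegmund theorem, almost surely on $\{\tau=\infty\}$ the sequence $J(\hat\theta_n)$ converges and $\sum a_ng_n^2<\infty$.

On the same event, the martingale part of $\hat\theta_n$ converges, by \eqref{stepsize} and Chow's theorem. Also $a_nb_n\le a_n+e_n$ by \eqref{absorb}. Therefore \eqref{stepmean} implies
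\[
|\hat\theta_k-\hat\theta_n|\le C\sum_{j=n}^{k-1}a_j+o(1)\qquad\text{as }n\to\infty,\text{ uniformly in }k\ge n .
\]
Suppose that $g_n\ge2\epsilon>0$ for infinitely many $n$. By the uniform continuity of $\nabla J$, there is $\eta>0$ such that, for all large such $n$, we have $g_k\ge\epsilon$ whenever $k\ge n$ and $\sum_{j=n}^{k-1}a_j\le\eta$. Since $\sum a_j=\infty$, it follows that $\sum_{k\ge n}a_kg_k^2\ge\epsilon^2\eta$. This contradicts the convergence of the series, so $g_n\to0$.

Finally, apply the Robbins--Siegmund theorem to the partial sums of $\sup_{I_n}|\theta_t-\hat\theta_n|^p$. By \eqref{stepsize}, these terms tend to zero. As $J$ and $\nabla J$ are uniformly continuous, both conclusions pass from $\hat\theta_n$ to $\theta_t$.
\end{proof}

Lemmas \ref{stability} and \ref{descent} can be applied from any time $s$. By the Markov property,
\begin{equation}\label{lockin}
\prob(\cC\mid\cF_s)\ge1-K(X_s,\bar X_s)\big(\hat\alpha_s^p|Y_s|^p+\varepsilon_s\big).
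\end{equation}
The role of (D) and (S) is to bring the algorithm back to states where this bound is useful.

\begin{lemma}\label{lemD}
Under (D), there is $\epsilon>0$ with $\sup_t\e|Y_t|^\epsilon<\infty$.
\end{lemma}

\begin{proof}
Let $U_t=\log\jb{Y_t}+\psi(X_t)$, and evaluate weights at the current state. Apply It\^o's formula, and use (D) for each column of $Y_t$. The drift of $U_t$ is at most $-c+w/\jb{Y_t}$, and its quadratic variation grows at rate at most $C+w/\jb{Y_t}$. Since $\psi$ is bounded, $V_t=e^{\epsilon U_t}$ is comparable to $\jb{Y_t}^\epsilon$. For small $\epsilon\le1$, the drift of $V_t$ is therefore at most
\[
\epsilon V_t\big(-c+C\epsilon+w/\jb{Y_t}\big)\le-\tfrac12c\epsilon V_t+w .
\]
Localization and Lemma \ref{finite}(c) give $\sup_t\e V_t<\infty$.
\end{proof}

\begin{lemma}\label{lemS}
Under (S), for every $R$ there are $c_R>0$ and $s_R$ such that $\prob(\cC\mid\cF_s)\ge c_R$ whenever $s\ge s_R$ and $|X_s|,|\bar X_s|\le R$.
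\end{lemma}

\begin{proof}
Let $\chi_t=\alpha_t\jb{Y_t}/\jb{\theta_t}$, which measures the relative speed of the parameter. We prove the claim first for small $\chi_s$, then for bounded $\chi_s$, and then in general. Everything is conditional on $\cF_s$.

By \eqref{saturation}, when $\vartheta'$ is a constant $\theta$, the bounds on $X-X'$, $\bar X-\bar X'$ and $\Phi-\Phi'$ in Lemma \ref{finite}(b) hold with $\vartheta-\theta$ divided by $\jb\theta$. After enlarging $w_*$, the implication \eqref{contraction} therefore holds with $\jb{\vartheta_0}/w_*$ in place of $1/w_*$.

\emph{Step 1: $\chi_s\le\eta(R)$ for a small $\eta(R)>0$.} Start the blocks at time $s$, and let $n_1=\lceil\log_2\jb{Y_s}\rceil$. Stop the parameter at the first time $\tau'$ at which either $|\theta_t-\theta_s|$ reaches $\jb{\theta_s}/2$, or the displacement within the current block reaches $\jb{\theta_s}/(2w_{*,n})$. Up to $\tau'$ we have $\jb{\theta_t}\ge\jb{\theta_s}/2$. The proof of Lemma \ref{stability} thus gives
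\[
\|N(Z^\circ_{s+nT})\|_q\le C_R2^{-n}\jb{Y_s}\qquad(n\le n_1).
\]
If $\tau'\le s+n_1T$, then $\sum_{n<n_1}1_{\{\tau'>s+nT\}}w_{*,n}\Delta_n\ge\jb{\theta_s}/2$. By \eqref{displacement}, this sum has mean at most $C_R\alpha_s\jb{Y_s}$. Hence $\prob(\tau'\le s+n_1T)\le C_R\chi_s\le1/4$ when $\eta(R)$ is small. With probability at least $1/2$ we then have $N(Z_{s+n_1T})\le4C_R$. For large $s$, \eqref{lockin} gives $\prob(\cC\mid\cF_s)\ge1/4$.

In the remaining steps we use Girsanov's theorem as follows. Fix a horizon $L$ and a ball. There is a measure $\Q$ which removes the drift of $\bar X$, or of both $X$ and $\bar X$, on $[s,s+L]$ until the exit from the ball. The removed drift is bounded uniformly in $\theta$. By the Cauchy--Schwarz inequality, $\prob(A)\ge c\,\Q(A)^2$ for $A\in\cF_{s+L}$, where $c$ depends only on $L$ and the ball. We take the ball large enough to contain the paths described below.

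\emph{Step 2: $\chi_s\le M$ for any fixed $M$.} We hold $\bar X$ near a point $\bar x_0$ with $f(\bar x_0)=\beta$, which almost freezes the parameter. Let $0<h<1\le L$. Consider the path that moves linearly from $\bar X_s$ to $\bar x_0$ in time $h$ and then rests. Let $A$ be the event that $\bar X$ stays within $h$ of this path on $[s,s+L]$. Remove the drift of $\bar X$ only. Then $\Q(A)\ge c(R,L,h)>0$, and on $A$,
\[
\int_s^{s+L}|f(\bar X_t)-\beta|\,dt\le C_{R,L}h .
\]
Under $\Q$, the Brownian motion driving $\bar X$ is independent of $W$. Condition on one of its paths in $A$. Lemma \ref{finite} still applies to $(X,Y)$. By \eqref{update} and part (a) of that lemma, $\sup_{[s,s+L]}|\theta_t-\theta_s|/\jb{\theta_s}$ has $L^4$ norm at most $C_{R,L}hM$. Comparison with the frozen system and \eqref{decay} show that $\alpha_s\jb{Y_{s+L}}/\jb{\theta_s}$ has mean at most
\[
(Ce^{-cL}+C_{R,L}hM)M+C_{R,L}\alpha_s .
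\]
By part (c), $|X_{s+L}|$ has mean at most a constant $C_R$ independent of $L$ and $h$. Set $R'=4C_R+|\bar x_0|+1$. Choose $L$ large, then $h$ small, then $s$ large. With conditional probability at least $1/2$, we obtain $|X_{s+L}|,|\bar X_{s+L}|\le R'$ and $\chi_{s+L}\le\eta(R')$. The $\prob$-probability of this event is therefore bounded below, and Step 1 applies at time $s+L$.

\emph{Step 3: $\chi_s$ large.} We let the parameter move until its size matches its speed. We may assume $\chi_s\ge1$, so that $|Y_s|\ge1$ for large $s$. Fix $x_1,\dots,x_d$ such that the $\nabla f(x_i)$ form a basis, and fix $\bar x_1$ with $f(\bar x_1)\ne\beta$. For some $i$ we have $|G(x_i,\bar x_1,Y_s)|\ge c|Y_s|$.

Consider the path that moves linearly from $(X_s,\bar X_s)$ to $(x_i,\bar x_1)$ in time $h^2$ and then rests. With probability at least $c(R,h)>0$, the pair $(X,\bar X)$ stays within $h$ of it on $[s,s+h]$. As $\sigma$ is constant, $Y$ solves an ordinary differential equation. On this event we therefore have $|Y_t-Y_s|\le C_Rh|Y_s|$, and
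\[
\big|\theta_{s+h}-\theta_s+h\alpha_sG(x_i,\bar x_1,Y_s)\big|\le C_Rh^2\alpha_s|Y_s| .
\]
Fix a small $h$. Then $\jb{Y_{s+h}}\le2\jb{Y_s}$ and $|\theta_{s+h}-\theta_s|\ge c_1\alpha_s\jb{Y_s}$, with $c_1=c_1(R)>0$. If $\chi_s\ge2/c_1$, it follows that $\jb{\theta_{s+h}}\ge\frac12c_1\alpha_s\jb{Y_s}$, so $\chi_{s+h}\le4/c_1$ and Step 2 applies at time $s+h$. Otherwise Step 2 applies at time $s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The bound in (i) is \eqref{lockin} at $s=0$. By L\'evy's zero--one law, $\prob(\cC\mid\cF_n)\to1_\cC$ almost surely. Hence $\cC$ occurs almost surely on the event
\[
\Omega_1=\Big\{\limsup_n\prob(\cC\mid\cF_n)>0\Big\}.
\]
Lemma \ref{finite}(c) and Fatou's lemma give $\liminf_n(|X_n|+|\bar X_n|)<\infty$ almost surely. By \eqref{lockin}, $\Omega_1$ contains $\{\hat\alpha_nY_n\to0\}$ up to a null set. This completes (i).

Under (S), Lemma \ref{lemS} gives $\prob(\Omega_1)=1$. Under (D), Lemma \ref{lemD} and Fatou's lemma give $\liminf_n|Z_n|<\infty$ almost surely, so \eqref{lockin} again gives $\prob(\Omega_1)=1$. This proves (ii).

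For (iii), suppose that a restart occurs at time $s$, and define $\tau$ and $Z^\circ$ from that time. By Lemmas \ref{stability} and \ref{finite}, $\sup_{t\ge s}\e[|Y_t^\circ|^p\mid\cF_s]\le C$. Another restart requires either $\tau<\infty$ or $|Y^\circ_n|>R_n$ for some $n>s$. Its conditional probability is thus at most $C\varepsilon_s+C\sum_{n>s}R_n^{-p}$, which is less than $1/2$ for large $s$. So the number of restarts is almost surely finite. For each integer $s$, on the event that no restart occurs after $s$, the run coincides with the unmodified algorithm started at time $s$, and $\hat\alpha_n|Y_n|\le\hat\alpha_nR_n\to0$. Part (i) completes the proof.
\end{proof}

\section{Proofs of Theorems \ref{coop} and \ref{sharp}}\label{otherproofs}

\begin{proof}[Proof of Theorem \ref{coop}]
Assumption \ref{ass}(2) follows from (a) with $x'=0$. The rate $\alpha_0/(1+t)$ satisfies (4) for every $p>1$. By the interpolation argument before \eqref{decay}, it remains to prove that $\Lambda(1)<0$.

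Let $\mathcal E^i>0$ solve $d\mathcal E^i=\mathcal E^i(\partial_{x_i}\mu_i\,dt+\sum_j\partial_{x_i}\sigma_{ij}\,dW^j)$ with $\mathcal E^i_0=1$. By (b), the ratios $\Phi^{ik}/\mathcal E^i$ solve a linear system of ordinary differential equations with nonnegative coefficients and nonnegative initial values. All entries of $\Phi_t$ are therefore nonnegative. The flow is differentiable in $L^1$ by Step 1 of Appendix \ref{appergodic}, so
\begin{equation}\label{positive}
\e|\Phi_t^{\theta,x}|\le\sum_{i,k}\e\,\Phi_t^{ik}=\sum_{i,k}\partial_{x_k}\e\,(X_t^{\theta,x})_i .
\end{equation}
The right side depends only on the transition laws, so we may estimate it with any coupling.

We use the partial reflection coupling of \cite{PW} and a concave distance as in \cite{Eb}. Choose $s>0$ with $\sigma\sigma^\top\ge2s^2I_d$. Then $\hat\sigma=(\sigma\sigma^\top-s^2I_d)^{1/2}$ is bounded and Lipschitz in $x$, uniformly in $\theta$. For independent Brownian motions $B,B'$, the equation $dX=\mu\,dt+\hat\sigma\,dB+s\,dB'$ has the same law as \eqref{sde}. Drive a second copy $X'$ by $dB$ and by the reflection of $dB'$ in the hyperplane orthogonal to $X-X'$. After the copies meet, keep them equal.

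Before they meet, the quadratic variation of $\rho_t=|X_t-X'_t|$ grows at rate at least $4s^2$. Its drift is at most
\[
\rho^{-1}\Big((X-X')\cdot(\mu(X,\theta)-\mu(X',\theta))+\tfrac12|\hat\sigma(X,\theta)-\hat\sigma(X',\theta)|^2\Big)\le\min(C\rho,\ C/\rho-c\rho).
\]
Choose $R$ and $C_1>0$ so that this is at most $C_1$ for $\rho\le R$ and at most $-c\rho/2$ for $\rho\ge R$. Let
\[
\lambda=2C_1/s^2,\qquad\phi(\rho)=\lambda e^{-\lambda R}\rho+1-e^{-\lambda\rho}.
\]
The function $\phi$ is increasing, concave and comparable to $\rho$. For $\rho\le R$, the drift of $\phi(\rho_t)$ is at most $(2C_1-2s^2\lambda)\lambda e^{-\lambda\rho}\le-2C_1\lambda e^{-\lambda R}$. For $\rho\ge R$, it is at most $-\frac12c\lambda e^{-\lambda R}\rho$. It is thus at most $-c'\phi(\rho_t)$ for some $c'>0$, and
\[
|\e X_t^{\theta,x}-\e X_t^{\theta,x'}|\le\e\rho_t\le Ce^{-c't}|x-x'|
\]
uniformly in $\theta$. By \eqref{positive}, $\Lambda(1)<0$.
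\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
We construct a sequence of trials in which $|Y_t|$ reaches $1/\alpha_t$ and then moves the parameter by a fixed amount. Put $r=1/\gamma$. Let $I=[-R,R]$, where $R\ge2$ is so large that $\partial_x\mu(\cdot,\theta^*)\le0$ outside $I$ and $R^2\ge4(C+1)$, with $C$ the constant in the second moment bound of Lemma \ref{finite}(c).

The frozen system always has parameter $\theta^*$ in this proof, and we abbreviate $\mu_x=\partial_x\mu(\cdot,\theta^*)$ and $\mu_\theta=\partial_\theta\mu(\cdot,\theta^*)$. By Girsanov's theorem, the frozen pair $(X,\bar X)$ charges every neighborhood of every continuous path from its initial point. Both $\Phi_t=\exp\int_0^t\mu_x(X_s)\,ds$ and $Y_t$ are continuous functions of the path and of $y$. The probability of an open set of paths is lower semicontinuous in the initial point. If it is positive on a compact set of initial points, it is therefore bounded below there.

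A \emph{$\delta$-system} is a solution of \eqref{state} with an adapted parameter process taking values in $[\theta^*-\delta,\theta^*+\delta]$. Each of Steps 1--3 holds for all sufficiently small $\delta$.

\emph{Step 1: multiplying $Y$.} We claim that
\[
S=\sup\{\lambda^r\,\prob_x(\Phi_t>\lambda,\ X_t\in I):\ x\in I,\ t\ge0,\ \lambda\ge1\}=\infty
\]
for the frozen system. Suppose not. Since $\Phi$ does not increase while $X\notin I$, the strong Markov property extends the bound $S$ to all $x\in\R$. As $\Phi_t\le e^{Ct}$, integration in $\lambda$ gives $\e_x[\Phi_t^r1_I(X_t)]\le1+rCSt$. Moreover,
\[
\Phi_t^r\le1+rC\int_0^t\Phi_s^r1_I(X_s)\,ds .
\]
Hence $\sup_x\e_x\Phi_t^r=O(t^2)$, which contradicts $\Lambda_{\theta^*}(r)>0$.

Take any $(x,t,\lambda_0)$ in the supremum, and let $I'=[-R-1,R+1]$. From any point of $I$, with probability at least $c$, the process $X$ hits $x$ by time $1$ without leaving $I'$. From any point of $I$, with probability at least $c$, it stays in $I'$ for two units of time and lies in $(-1,1)$ throughout the second. Place the event $\{\Phi_t>\lambda_0,X_t\in I\}$ between these two. By Lemma \ref{finite}(c) and the support property, the independent copy also has $|\bar X_{t+2}|<1$ with probability at least $c$. Thus, from any point of $I^2$,
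\[
\prob\big(\Phi_{t+2}>c\lambda_0,\ |X_{t+2}|<1,\ |\bar X_{t+2}|<1\big)\ge c^3\,\prob_x(\Phi_t>\lambda_0,\ X_t\in I),
\]
with $c$ independent of $(x,t,\lambda_0)$. Since $S=\infty$, there are $T_1$ and $\lambda$ such that, from any point of $I^2$,
\[
\prob\big(\Phi_{T_1}>2\lambda,\ |X_{T_1}|<1,\ |\bar X_{T_1}|<1\big)\ge4\lambda^{-r}.
\]
This forces $\lambda>1$. By Lemma \ref{finite}(a)--(b), there is $y_0\ge1$ such that every $\delta$-system started with $x,\bar x\in I$ and $|y|\ge y_0$ satisfies
\begin{equation}\label{growth}
\prob\big(|Y_{T_1}|\ge\lambda|y|,\ X_{T_1}\in I,\ \bar X_{T_1}\in I\big)\ge2\lambda^{-r}.
\end{equation}

\emph{Step 2: reaching $|Y|\ge y_0$.} Since $\Lambda_{\theta^*}(r)>0$, there is $x_1$ with $\mu_x(x_1)>0$. Put $y_1=-\mu_\theta(x_1)/\mu_x(x_1)$ and $k=\mu_\theta+y_1\mu_x$. Then $k(x_1)=0$, while $k\not\equiv0$ by hypothesis. In the frozen system,
\[
\frac d{dt}(Y_t-y_1)=\mu_x(X_t)(Y_t-y_1)+k(X_t).
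\]
Steer $X$ to $x_1$. If $Y=y_1$ on arrival, append a fast trip to a point where $k\ne0$, a unit stay there, and a fast return. In either case we arrive at $x_1$ with $Y\ne y_1$. Resting at $x_1$ makes $|Y-y_1|$ grow exponentially. After any sufficiently long rest, we can move to $0$ in unit time and finish with $|Y|>y_0+1$.

The same construction works for nearby initial points. By compactness, one total duration $T_0$ serves for all initial points in $I^2\times[-y_0,y_0]$. The support property and Lemma \ref{finite}(b) show that every $\delta$-system started in this set lies in $I^2\times\{|y|\ge y_0\}$ at time $T_0$ with probability at least $c$.

\emph{Step 3: moving the parameter.} For the frozen system, let $H=\int_0^1(f(\bar X_t)-\beta)f'(X_t)\Phi_t\,dt$. As $f$ is nonconstant, from each initial point there is a path with $H\ne0$. By compactness, there is $c_2>0$ such that $\prob(|H|>2c_2)\ge2c_2$ from every point of $I^2$. Suppose that a $\delta$-system has $X_u,\bar X_u\in I$ and $|Y_u|\ge1/\alpha_u$. By Lemma \ref{finite}, with $H$ computed from time $u$,
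\[
\int_u^{u+1}\alpha_tG(Z_t)\,dt=2\alpha_uY_u(H+\zeta),\qquad\e[|\zeta|\mid\cF_u]\le C(\delta+\alpha_u+1/u).
\]
For small $\delta<c_2$ and large $u$, this integral exceeds $2\delta$ in absolute value with conditional probability at least $c_2$.

\emph{Step 4: repeated trials.} Fix $\delta$ as above. A trial at a large time $s$ runs the $\delta$-system started from $Z_s$ whose parameter is the projection of $\theta_t$ onto $[\theta^*-\delta,\theta^*+\delta]$. Suppose that $|X_s|,|\bar X_s|\le s$. By Lemma \ref{finite}(c) and the choice of $R$, after a time $C\log s$ both copies lie in $I$ with probability at least $1/2$. Next apply Step 2 if $|Y|<y_0$. Then apply \eqref{growth} $n=\lceil\log_\lambda(1/\alpha_{2s})\rceil$ times, and finally apply Step 3. The trial lasts $O(\log s)$, so it ends before time $2s$. All its stages succeed with conditional probability at least
\[
c(2\lambda^{-r})^n\ge c\,2^n\alpha_{2s}^r\ge c\,s^{-1+\epsilon},\qquad\epsilon=\gamma\log_\lambda2>0 .
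\]
If $|\theta_t-\theta^*|\le\delta$ throughout a trial, the $\delta$-system coincides with $Z$. The integral in Step 3 then equals $\theta_u-\theta_{u+1}$, so the trial cannot succeed.

Run trials at the times $s_j=j\log^2j$. They do not overlap for large $j$. By Lemma \ref{finite}(c) and the Borel--Cantelli lemma, $|X_{s_j}|,|\bar X_{s_j}|\le s_j$ for all large $j$. Since $\sum_js_j^{-1+\epsilon}=\infty$, the conditional Borel--Cantelli lemma shows that infinitely many trials succeed almost surely.
\end{proof}

\section{Performance of the Online Algorithm on Examples}\label{examples}

\subsection{Multi-Dimensional System of Interacting Double Wells}\label{riskexample}

Consider the systemic risk model of \cite{GPY} with an added control:
\[
dX^i_t=\Big(X^i_t-(X^i_t)^3+\frac\lambda d\sum_{k=1}^d(X^k_t-X^i_t)+\frac{(A\theta)_i}{\jb\theta}\Big)dt+\sigma\,dW^i_t,\qquad i=1,\dots,d .
\]
Here $d$, $\lambda\ge0$, $\sigma>0$ and $A\in\R^{d\times\ell}$ are arbitrary. Take $f(x)=|x|^2/d$, $\beta\ge0$ and $\alpha_t=\alpha_0/(1+t)$. The drift is cooperative, and
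\[
(x-x')\cdot(\mu(x,\theta)-\mu(x',\theta))\le|x-x'|^2-\frac1{4d}|x-x'|^4 .
\]
So Theorem \ref{coop} applies. Condition (S) also holds. By Theorem \ref{main}(ii), the unmodified algorithm satisfies $\nabla J(\theta_t)\to0$ almost surely, for every $\alpha_0>0$ and every initial condition.

\subsection{One-Dimensional Double Well and the Choice of Learning Rate}

Take $f(x)=x$, any $\beta$, and
\begin{equation}\label{doublewell}
dX_t=\big(X_t-X_t^3+\epsilon(\sin\theta+X_t\cos\theta)\big)dt+\sigma\,dW_t .
\end{equation}
Both learning rates in the next statement satisfy the learning rate conditions of \cite{WS1,WS2}.

\begin{proposition}
For each $\gamma\in(1/2,1)$ there are $\sigma,\epsilon>0$ such that the following holds for \eqref{doublewell}, for every $\alpha_0>0$ and every initial condition. If $\alpha_t=\alpha_0(1+t)^{-1}$, then $J'(\theta_t)\to0$ almost surely. If $\alpha_t=\alpha_0(1+t)^{-\gamma}$, then $\limsup_t|J'(\theta_t)|>0$ almost surely.
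\end{proposition}

\begin{proof}
We first choose $\sigma$. Let $\sigma\to0$ with $\epsilon\le\sigma^2$. On a fixed time interval, $U=X/\sigma$ converges in probability to the solution of $dU=U\,dt+dW$, and $\Phi_t\to e^t$, uniformly in $\theta$ and in $|U_0|\le1$. The limit $U_t$ is Gaussian with mean $e^tU_0$ and variance $(e^{2t}-1)/2$. It therefore lies in $(-1,1)$ with probability at least $ce^{-t}$ for $t\ge1$. Fix $t$ with $ce^{(1/\gamma-1)t}>2$. For a small $\sigma$, which we now fix, and all $\epsilon\le\sigma^2$,
\[
\inf_{\theta}\inf_{|x|\le\sigma}\e_x\big[\Phi_t^{1/\gamma}1_{\{|X_t|\le\sigma\}}\big]\ge2 .
\]
Iterating with the Markov property gives $\Lambda_\theta(1/\gamma)>0$ for every $\theta$.

We next choose $\epsilon$ so that (D) holds. Let $b(x)=x-x^3$, and let $\pi$ be the stationary density for $\epsilon=0$. Integration by parts gives $\int b'\pi=-2\sigma^{-2}\int b^2\pi<0$. Take $c>0$ with $\int(b'+c)\pi<0$. Cutting off $b'+c$ far from the origin and adding a nonnegative bump gives a continuous, compactly supported $k\ge b'+c$ with $\int k\pi=0$. Define
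\[
\psi'(x)=-\frac2{\sigma^2\pi(x)}\int_{-\infty}^xk\pi .
\]
Then $\psi'$ has compact support and $\frac12\sigma^2\psi''+b\psi'=-k$. Hence $\partial_x\mu+\mathcal L^\theta\psi\le-c+C\epsilon$, which is (D) for small $\epsilon$. The first assertion follows from Theorems \ref{coop} and \ref{main}(ii).

For every $\theta$, the function $\partial_\theta\mu$ is a nonzero polynomial in $x$ of degree at most one, and $\partial_x\mu$ has degree two. So Theorem \ref{sharp} applies at every point. The explicit stationary density shows that $J$ is analytic and periodic. It is nonconstant, because the mean of $\pi_\theta$ is continuous and has the sign of $\sin\theta$. Thus $J$ has finitely many critical points per period. If $J'(\theta_t)\to0$, the continuous path $\theta_t$ must converge to one of these countably many points. By Theorem \ref{sharp}, this has probability zero.
\end{proof}

\subsection{A Model with Unstable Feedback}\label{runaway}

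The following deterministic example shows that Assumption \ref{ass} alone does not imply $\prob(\cC)=1$. Let $a,b\ge0$ be smooth $2\pi$-periodic functions, each with mean $3$, such that $ab\equiv0$. Take $d=3$, $\ell=1$, $\sigma=0$, $f(x)=x_1+x_2+x_3$, $\beta=2$, $\alpha_t=\alpha_0/(1+t)$, and
\[
\mu(x,\theta)=\big(-x_1+a(\theta)\tanh x_2,\ -x_2+b(\theta)\tanh x_1,\ -x_3+\sin\theta\big).
\]
For fixed $\theta$, the matrix $\nabla_x\mu$ is triangular with diagonal entries $-1$. Hence $|\Phi_t|\le C(1+t)e^{-t}$, Assumption \ref{ass} holds with $p=2$, and $J(\theta)=(\sin\theta-2)^2$.

Start from $X_0=\bar X_0=0$ and $Y_0=(2,2,0)^\top$. Then $\bar X=X$, $X^1=X^2=0$, $Y^1,Y^2>0$ and $|X^3|,|Y^3|\le1$ at all times. With $S=Y^1+Y^2$ and $u=Y^1/S$,
\[
\dot\theta=2\alpha_t(2-X^3)(S+Y^3),\qquad\frac d{dt}\log S=-1+a(\theta)(1-u)+b(\theta)u .
\]
While $S\ge2$, we have $\dot\theta\ge\alpha_tS$, and the derivatives of $u$, $\log S$ and $\log\dot\theta$ are bounded independently of $\alpha_0$. Suppose that $S\ge4$ and $\alpha_tS\ge M$ at some time, where $M$ is large. Then $\theta$ advances by $2\pi$ in a time $h=O(1/M)$. During this time its speed is constant up to a factor $1+O(h)$, so the time averages of $a(\theta)$ and $b(\theta)$ are $3+O(h)$. Thus $\log S$ increases by $(2+O(h))h$, while $\log\alpha_t$ decreases by at most $h$. Both inequalities therefore hold again at the end of the period.

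For $\alpha_0\ge M$, induction shows that $\theta_t$ passes through infinitely many periods. Hence $J'(\theta_t)$ does not tend to zero.

\section{Conclusion}

Uniform dissipativity is not needed for the convergence of the online forward propagation algorithm. For learning rates of order $t^{-\gamma}$ with $1/2<\gamma\le1$, the relevant quantity is the moment Lyapunov exponent of order $1/\gamma$. For scalar and cooperative multi-well models, the rate $1/t$ always satisfies the resulting condition, while each slower power in this range fails on some double well.

Several questions remain open. We do not know whether the unmodified algorithm converges almost surely for every model in Theorem \ref{coop} without (D) or (S), since the example of Section \ref{runaway} has no noise. We have not treated the borderline case $\Lambda(1/\gamma)=0$, and Theorem \ref{sharp} is limited to one dimension. Finally, as in \cite{WS1,WS2}, the conclusion $\nabla J(\theta_t)\to0$ does not assert that $\theta_t$ converges or stays bounded.

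\appendix

\section{Proof of Proposition \ref{ergodic}}\label{appergodic}

All processes in this appendix are frozen. Primed processes have parameter $\theta'$ and start from $x'$.

\emph{Step 1: differentiability of the flow.} Let $Y^0$ be the process $Y$ started at zero. The remainder $X'-X-\Phi(x'-x)-Y^0(\theta'-\theta)$ starts at zero and solves a linear equation of the type in \eqref{linear}. Its forcing is bounded by
\[
C(\jb X^m+\jb{X'}^m)(|X-X'|+|\theta-\theta'|)^2 .
\]
By Lemma \ref{finite}(a)--(b), the map $(x,\theta)\mapsto X_t^{\theta,x}$ is therefore differentiable in every $L^r$, with derivative $(\Phi_t,Y_t^0)$. This step does not use Assumption \ref{ass}(3).

\emph{Step 2: bounds uniform in time.} By \eqref{decay}, choose $t_0$ with $\sup_{x,\theta}\|\Phi_{t_0}^{\theta,x}\|_q\le1/2$. The Markov property and Lemma \ref{finite}(a),(c) give $\|Y_{(n+1)t_0}\|_q\le\frac12\|Y_{nt_0}\|_q+w$. Together with Step 1 and the mean value inequality, this yields
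\begin{equation}\label{frozenbounds}
\|Y_t\|_q\le w\jb y,\qquad\|X_t-X_t'\|_q\le Ce^{-ct}|x-x'|+w|\theta-\theta'| .
\end{equation}
A stationary distribution exists by Lemma \ref{finite}(c) and the Krylov--Bogoliubov theorem. By \eqref{frozenbounds}, it is unique and is the weak limit of the law of $X_t$.

Now let $Y$ and $Y'$ both start from $y$, and fix $s\in(1,q/p)$. On $[nt_0,(n+1)t_0]$, first change the initial value $Y_{nt_0}$ to $Y'_{nt_0}$, and then change $(X_{nt_0},\theta)$ to $(X'_{nt_0},\theta')$. The first change is propagated by the Jacobian. The second is controlled by Lemma \ref{finite}(b) and the inequality $\min(1,\rho)\le\rho^{p-1}$. We obtain
\[
\|Y_{(n+1)t_0}-Y'_{(n+1)t_0}\|_s\le\tfrac12\|Y_{nt_0}-Y'_{nt_0}\|_s+\Big\|w(X_{nt_0},X'_{nt_0})\jb{Y'_{nt_0}}\big(|X_{nt_0}-X'_{nt_0}|+|\theta-\theta'|\big)^{p-1}\Big\|_s .
\]
At intermediate times the same holds with $C$ in place of $\frac12$. Since $\frac1q+\frac{p-1}q<\frac1s$, H\"older's inequality and \eqref{frozenbounds} apply to the last term. Iterating, and decreasing $c$ if necessary, we get
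\begin{equation}\label{Yholder}
\|Y_t-Y_t'\|_s\le w\jb y\big(e^{-ct}|x-x'|^{p-1}+|\theta-\theta'|^{p-1}\big).
\end{equation}

\emph{Step 3: expectations.} Put $u_t(x,\theta)=\e f(X_t)$ and $g_t(x,y,\theta)=\e[\nabla f(X_t)Y_t]$. Assumption \ref{ass}(1) implies $|\nabla f(x)-\nabla f(x')|\le w|x-x'|^{p-1}$. From \eqref{decay}, \eqref{frozenbounds}, \eqref{Yholder} and H\"older's inequality,
\begin{equation}\label{ug}
\begin{aligned}
&|u_t(x,\theta)|\le w\jb x,\qquad|u_t(x,\theta)-u_t(x',\theta')|\le w\big(e^{-ct}|x-x'|+|\theta-\theta'|\big),\\
&|g_t(x,y,\theta)|\le w\jb y,\qquad|g_t(x,y,\theta)-g_t(x,y',\theta)|\le we^{-ct}|y-y'|,\\
&|g_t(x,y,\theta)-g_t(x',y,\theta')|\le w\jb y\big(e^{-ct}|x-x'|^{p-1}+|\theta-\theta'|^{p-1}\big).
\end{aligned}
\end{equation}
Changing first $y$ and then $x$ to zero gives
\begin{equation}\label{forget}
|g_t(x,y,\theta)-g_t(0,0,\theta)|\le we^{-ct}(\jb x+|y|).
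\end{equation}
By the Markov property, $g_{t+t'}(0,0,\theta)=\e\,g_t(X_{t'},Y_{t'},\theta)$ for the process started at zero. Hence \eqref{forget}, \eqref{frozenbounds} and Lemma \ref{finite}(c) give $|g_{t+t'}(0,0,\theta)-g_t(0,0,\theta)|\le Ce^{-ct}$. The same argument applies to $u_t(0,\theta)$. Both functions therefore converge at an exponential rate, uniformly in $\theta$.

Since $f(X_t)$ is bounded in $L^2$, the limit of $u_t(0,\theta)$ is $F(\theta)=\int f\,d\pi_\theta$. By Step 1, $g_t(0,0,\theta)=\nabla_\theta u_t(0,\theta)$. Uniform convergence shows that $F$ is $C^1$ with $\nabla F=\lim_tg_t(0,0,\cdot)$. By \eqref{ug}, both $F$ and $\nabla F$ are bounded and $(p-1)$-H\"older. The same is then true of $\nabla J=2(F-\beta)(\nabla F)^\top$.

Finally, $\bar X$ is independent of $(X,Y)$ in the frozen system, so
\[
\bar G_t(z,\theta)=2\big(u_t(\bar x,\theta)-\beta\big)\,g_t(x,y,\theta)^\top .
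\]
We have shown that $|u_t(\bar x,\theta)-F(\theta)|\le w\jb{\bar x}e^{-ct}$ and $|g_t(x,y,\theta)-\nabla F(\theta)|\le w(\jb x+|y|)e^{-ct}$. These give \eqref{Gdecay}. The first line of \eqref{ug} implies $|u_t(\bar x,\theta)-u_t(\bar x',\theta')|\le w(\jb{\bar x}+\jb{\bar x'})D^{p-1}$. With the other lines of \eqref{ug}, this gives \eqref{Gholder}. \qed

\section{The Poisson Equation}\label{apppoisson}

\begin{proof}[Proof of Lemma \ref{poisson}]
By \eqref{Gdecay}, the integral defining $v$ converges and $|v|\le wN$. The Markov property gives $\e\,\bar G_t(Z_L^{\theta,z},\theta)=\bar G_{t+L}(z,\theta)$. Fubini's theorem, which is justified by \eqref{Gdecay} and Lemma \ref{finite}(a), then gives \eqref{poissoneq}.

By Proposition \ref{ergodic}, the integrands defining $v(z,\theta)$ and $v(z',\theta')$ differ by at most
\[
wN(z,z')\min(e^{-ct},D^{p-1})+we^{-ct}\jb{\bar x}|y-y'| .
\]
Since $\nu<p-1$, we have $\min(e^{-ct},D^{p-1})\le D^\nu e^{-c't}$ with $c'=c\,(1-\nu/(p-1))>0$. Integration in $t$ proves \eqref{vholder}.
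\end{proof}

\end{document}
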